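# A Short Proof of EXPSPACE-Completeness for Bounded-Memory Equilibria in Compactly Encoded Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Bouyer, Markey and Vester: the plain, positive and constrained existence problems for pure bounded-memory symmetric Nash equilibria in symmetric game networks with LTL objectives are EXPSPACE-complete. Networks are encoded compactly, with the number of players in binary and at most exponentially many information sets per player. All three lower bounds come from one ring of players, in which every player always has a winning reply to the others. This ring has either a memoryless symmetric equilibrium where everybody wins, or no pure equilibrium at all.

## 1 Introduction

**Games on networks.** Devices on a network often run the same program, see only a few other devices, and pursue goals of their own. One would like the common program to be stable, in the sense that no device gains by replacing it. Bouyer, Markey and Vester [2] formalised this question as the search for a symmetric Nash equilibrium in a *symmetric game network*.

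**Bounded-memory equilibria.** For LTL objectives and unrestricted strategies, the question is undecidable. The main complexity result of [2], its Theorem 14, is that a bound on the memory makes it EXPSPACE-complete. This holds whether one asks for any equilibrium (existence), for one where everybody wins (positive existence), or for one with prescribed winners and losers (constrained existence).

The lower bounds of [2] rest on two constructions. The first simulates a Turing machine, and is taken from the undecidability proof for a parameterized number of players [2, Theorem 12]. The second turns positive existence into existence by doubling the players, while preserving symmetry and the type of strategies [2, Proposition 13]. The difficulty it addresses is that a player who cannot win has no reason to keep simulating, so that a failed simulation may still be an equilibrium.

**Our contributions.** We avoid this difficulty by choosing objectives that each player can always meet, whatever strategies the others have fixed. The equilibria are then exactly the profiles where everybody wins. Each player has to update one tape cell, and if the machine halts, the two players at the head and to its right have to play one round of matching pennies. They cannot both win that round, so an equilibrium exists exactly when the machine runs forever (Proposition 3).

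This gives the three lower bounds at once, with no second reduction and no auxiliary players or states. The proof that no equilibrium exists does not involve memory, observation or symmetry. The same ring also gives undecidability for a parameterized number of players (Corollary 4).

Our upper bound follows the algorithm of [2], with one adjustment. The extended abstract [2] does not fix how the number $n$ of players is written. Its lower bound needs exponentially many players, while its algorithm stores a table of size exponential in $n$. We index that table by information sets, and obtain both bounds for one encoding, with $n$ in binary and at most exponentially many information sets (Theorem 5). Neither condition can be dropped from the theorem unless complexity classes collapse (Proposition 7). The proof of Theorem 5 does not use Corollary 4 or Proposition 7.

**Related work.** The model and the idea of one player per tape cell are from [2]. Longer versions of that paper exist [3]. We have not consulted their full text, and our comparison is with the proof as described in [2]. Ehlers and Finkbeiner [5] also use one process per cell, with a safety requirement, in their lower bound for symmetric synthesis. Daskalakis and Papadimitriou [4] study one-shot games between identical players on succinctly described grids.

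Describing a Turing machine by a local rule is classical [9]. So is the use of matching pennies to destroy pure equilibria: it appears as a module placed in front of a game in [1] and in [2, Theorem 16]. What we add is to place it inside the objectives of the simulating players, at the point where the simulation stops.

## 2 Symmetric game networks

### 2.1 Definitions

We recall the model of [2], writing $[n]=\{0,\dots,n-1\}$. A one-player *arena* has a finite set $S$ of states, a finite set $\mathsf{Act}$ of actions, a nonempty set $\mathsf{Mov}(s)\subseteq\mathsf{Act}$ of actions available at each state $s$, and a transition function $\mathsf{Tab}\colon S\times\mathsf{Act}\to S$.

Each of $n$ players moves in a separate copy of the arena, and moves are simultaneous. A *configuration* is a map $u\colon[n]\to S$, with values written $u_i$. *Histories* and *plays* are the finite and infinite sequences of configurations that such moves produce. For a permutation $\pi$ of $[n]$ and a sequence $\rho$, we obtain $\rho\circ\pi$ by replacing each configuration $u$ with $u\circ\pi$.

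**Definition 1.** A *game network* gives each player $i$ an equivalence $\equiv_i$ on configurations, extended letter by letter to sequences, and an objective $\Omega_i$, which is a set of plays closed under $\equiv_i$. The classes of configurations under $\equiv_i$ are the *information sets* of player $i$.

The network is *symmetric* for a family $(\pi_{i,j})$ of permutations of $[n]$ if $\pi_{i,j}(i)=j$, $\pi_{i,i}=\mathrm{id}$, $\pi_{k,j}\circ\pi_{i,k}=\pi_{i,j}$, and

$$u\equiv_i v\iff u\circ\pi_{j,i}\equiv_j v\circ\pi_{j,i},\qquad\quad \rho\in\Omega_i\iff\rho\circ\pi_{j,i}\in\Omega_j. \tag{1}$$

We describe $\Omega_0$ by an LTL formula $\varphi_0$ over atoms "$x_k=s$", meaning that player $k$ is in state $s$. By (1), renaming each $x_k$ to $x_{\pi_{0,i}(k)}$ gives a formula $\varphi_i$ for $\Omega_i$. The weak until $\alpha\mathbin{\mathsf W}\beta$ requires $\alpha$ at all positions before the first one satisfying $\beta$, and at all positions if $\beta$ never holds.

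A (pure) *strategy* $\sigma_i$ maps each history to an action available to player $i$. It is *realisable* if it agrees on $\equiv_i$-equivalent histories. It has *memory $m$* if it is computed by a table

$$\mu\colon[m]\times\{\text{information sets of player } i\}\to[m]\times\mathsf{Act}.$$

The memory starts at $0$, and at each step $\mu$ maps the current memory and information set to the next memory and the action. Such a strategy is realisable. It is *memoryless* if $m=1$.

A profile $\sigma=(\sigma_i)_{i\in[n]}$ is *symmetric* if its strategies are realisable and $\sigma_i(\rho)=\sigma_j(\rho\circ\pi_{j,i})$ for all $i,j,\rho$. From an initial configuration $t$, a profile produces one play, its *outcome*. Player $i$ *wins* if the outcome is in $\Omega_i$. The profile is a *Nash equilibrium* if no losing player can win by switching alone to another strategy.

**Problem 1 (Constrained existence).** Given a symmetric game network with its permutations, a configuration $t$, a bound $m\ge1$ and sets $L,W\subseteq[n]$, is there a symmetric Nash equilibrium from $t$ with memory $m$ in which the players of $L$ lose and those of $W$ win? *Existence* is the case $L=W=\emptyset$. *Positive existence* is the case $L=\emptyset$, $W=[n]$.

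### 2.2 Encoding

The arena and $\varphi_0$ are written out, and $n$ and $m$ are in binary. The other data are described succinctly, and only three properties of the format matter. Below, "exponential" means at most $2^{p(\ell)}$, where $\ell$ is the input length and $p$ is a fixed polynomial.

**Definition 2.** An encoding is *compact* if:

- **(E1)** $t$, $L$, $W$ and the permutations can be computed, and $\equiv_0$ can be decided, in exponential space;
- **(E2)** the number of classes of $\equiv_0$ is at most exponential;
- **(E3)** one can write down in polynomial time the rotations $\pi_{i,j}(k)=k+j-i \bmod n$, the observation of oneself and one's two neighbours, the sets $\emptyset$ and $[n]$, and a configuration given as a word padded with a default state.

The template $\mathsf{Id}(P)$ of [2], which reveals the states of a listed set $P$ of players, has $|S|^{|P|}$ classes and so meets (E2). So does revealing how many players occupy each state, with at most $(n+1)^{|S|}$ classes. When $n$ is polynomial in $\ell$, every observation relation meets (E2).

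## 3 Our results

**A ring that simulates a Turing machine.** Let $M$ be a deterministic one-tape machine with states $Q$, tape alphabet $\Gamma$ and partial transition function $\delta\colon Q\times\Gamma\to Q\times\Gamma\times\{-1,+1\}$. We run it on a circular tape of $n\ge3$ cells, with indices taken modulo $n$.

Let $S=\Gamma\cup(Q\times\Gamma)$. A *tape configuration* is an element of $S^n$ with exactly one letter in $Q\times\Gamma$, which marks the head. The machine halts when this letter belongs to the set $H$ of pairs where $\delta$ is undefined. Until then, one step from $u$ puts $f(u_{i-1},u_i,u_{i+1})$ in cell $i$, where

$$f(a,b,c)=\begin{cases}\gamma&\text{if }\delta(b)=(q,\gamma,\pm1),\\ (q,b)&\text{if } b,c\in\Gamma\text{ and }\delta(a)=(q,\gamma,+1),\\ (q,b)&\text{if } a,b\in\Gamma\text{ and }\delta(c)=(q,\gamma,-1),\\ b&\text{otherwise.}\end{cases}$$

We define a network $\mathcal R_n(M)$ with $n$ players. Its arena has state set $S$, and each player freely picks his next state: $\mathsf{Mov}(s)=\mathsf{Act}=S$ and $\mathsf{Tab}(s,a)=a$. Player $i$ observes $x_{i-1},x_i,x_{i+1}$. Writing $h_k$ for "$x_k\in H$" and $x'_k$ for the next state of player $k$, his objective is

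$$\varphi_i=\mathit{step}_i\mathbin{\mathsf W}\mathit{duel}_i,$$

where

$$\begin{aligned}\mathit{step}_i&=\neg h_{i-1}\wedge\neg h_i\wedge\big(x'_i=f(x_{i-1},x_i,x_{i+1})\big),\\ \mathit{duel}_i&=\big(h_i\wedge x'_i\ne x'_{i+1}\big)\vee\big(h_{i-1}\wedge x'_i=x'_{i-1}\big).\end{aligned}$$

Both conditions are Boolean combinations of formulas $x_k=s$ and $\mathsf X(x_k=s)$ with $k\in\{i-1,i,i+1\}$. Thus $\varphi_i$ is an LTL formula about what player $i$ observes, and up to the names of the three players it depends only on $M$. The definition is invariant under rotation, so the network is symmetric for the rotations.

**Proposition 3.** *Let $n\ge 3$ and let $t\in S^n$ be a tape configuration.*

1. *If $M$ runs forever from $t$, then $\mathcal R_n(M)$ has a memoryless symmetric Nash equilibrium from $t$ in which everybody wins.*
2. *If $M$ halts from $t$, then $\mathcal R_n(M)$ has no pure Nash equilibrium from $t$, symmetric or not, with any amount of memory.*

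*Proof.* For $a\in S$, let $\tau_i^a$ be the memoryless strategy that plays $a$ when $h_{i-1}\vee h_i$ holds, and $f(x_{i-1},x_i,x_{i+1})$ otherwise.

Suppose that $M$ runs forever, and fix any $a$. The profile $(\tau_i^a)_{i\in[n]}$ is symmetric, and its outcome is the run of $M$. Every $\mathit{step}_i$ holds at every position, so everybody wins and the profile is an equilibrium. This proves the first item. The second follows from two observations.

*Everybody wins in an equilibrium.* Fix the strategies of the players other than $i$, and let $i$ play $\tau_i^a$. If $h_{i-1}\vee h_i$ never holds, then $\mathit{step}_i$ always holds and $i$ wins. Otherwise, consider the first position where it holds. At all earlier positions $\mathit{step}_i$ holds. The history up to this position does not depend on $a$, so neither do the states $x'_{i-1}$ and $x'_{i+1}$ that the neighbours choose there. Take $a\ne x'_{i+1}$ if $h_i$ holds, and $a=x'_{i-1}$ if not. Then $\mathit{duel}_i$ holds and $i$ wins. So a losing player always has a winning deviation.

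*If $M$ halts, no play from $t$ is won by everybody.* Suppose that some play is. As long as no letter of $H$ has appeared, every $\mathit{duel}_i$ is false, so every $\mathit{step}_i$ must hold. The play therefore follows the run of $M$ up to its halting configuration. There, $h_i$ holds for exactly one $i$. Both $\mathit{step}_i$ and $\mathit{step}_{i+1}$ fail, so both $\mathit{duel}_i$ and $\mathit{duel}_{i+1}$ must hold. The first says $x'_i\ne x'_{i+1}$ and the second says $x'_{i+1}=x'_i$, a contradiction. ∎

**A parameterized number of players.** The strategy $\tau_i^a$, as a function of the three observed states, does not depend on $n$. This gives the undecidability result of [2, Theorem 12] in the following form.

**Corollary 4.** *Consider rings in which each player observes himself and his two neighbours. Given an arena, an LTL objective over these three players and states $a,b,c$, it is undecidable whether one strategy, used by all players, yields a Nash equilibrium from $ab^{n-2}c$ for all $n\ge3$. This remains true if only sufficiently large $n$ are considered, if the strategy must be memoryless, or if everybody must win.*

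*Proof.* Halting from the blank tape is undecidable for machines $M_0$ that never move left of their initial cell. Obtain $M$ from $M_0$ by adding a symbol $\#$, on reading which the machine enters a new state and moves right forever. Start from $(q_0,\square)\,\square^{n-2}\,\#$, where $q_0$ is the initial state and $\square$ the blank. If $M_0$ runs forever, so does $M$ for every $n$. If $M_0$ halts, so does $M$ for all large $n$. Apply Proposition 3. ∎

**Bounded-memory strategies.** We now prove Theorem 14 of [2].

**Theorem 5.** *For symmetric game networks with LTL objectives, in any compact encoding, the existence, positive existence and constrained existence of a pure symmetric Nash equilibrium with memory $m$ are EXPSPACE-complete. Hardness holds for every fixed $m\ge1$.*

*Proof of the lower bound.* Let $A\in\mathrm{EXPSPACE}$. Take a deterministic one-tape machine that decides whether $w\in A$ within $n=2^{p(|w|)}\ge3$ cells, input included, for a polynomial $p$. Let $M$ be this machine, changed so that it halts on rejecting and moves right forever on accepting. A circular tape of $n$ cells does not affect the computation before the verdict. Hence $M$ runs forever from its initial tape configuration $t_w$ exactly when $w\in A$.

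By (E3), we can write down $\mathcal R_n(M)$ and $t_w$ in polynomial time. By Proposition 3, there is a memoryless symmetric equilibrium where everybody wins if $w\in A$, and no equilibrium otherwise. This reduces $A$ to both existence and positive existence, which are special cases of constrained existence.

*Proof of the upper bound.* We use two standard facts.

- An LTL formula $\varphi$ can be translated in exponential time into an equivalent nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states [10].
- If the vertices of a graph are $b$-bit words and its edges can be tested in space $s$, then reachability is decidable in space $O(b^2+s)$ [8].

A profile is symmetric exactly when $\sigma_0$ is realisable and

$$\sigma_i(\rho)=\sigma_0(\rho\circ\pi_{0,i})\quad\text{for all } i \text{ and }\rho. \tag{2}$$

Necessity is the case $j=0$ of the definition. Conversely, the strategies defined by (2) are realisable by (1), and $\sigma_j(\rho\circ\pi_{j,i})=\sigma_0(\rho\circ\pi_{j,i}\circ\pi_{0,j})=\sigma_i(\rho)$. So a symmetric profile with memory $m$ is given by a single table $\mu$ for player $0$, which player $i$ runs on the configurations $u\circ\pi_{0,i}$.

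Run through $S^n$ and store one representative of each class of $\equiv_0$. By (E1) and (E2), this takes exponential space, and so does a table. We enumerate all tables, discarding those that prescribe an unavailable action after some history. Detecting this is a reachability question on $S^n\times[m]$. For each remaining table, with profile $\sigma$, we ask questions of one kind:

> $P(C,i)$: is $\varphi_i$ satisfied by some play from $t$ in which the players of $C$ follow $\sigma$?

Player $i$ wins exactly when $P([n],i)$ holds. He can win against the others' strategies exactly when $P([n]\setminus\{i\},i)$ holds, since he can follow any witnessing play. We therefore accept the table if the latter implies the former for every $i$, and $P([n],i)$ is true for all $i\in W$ and false for all $i\in L$.

To decide $P(C,i)$, let $B$ be the state set of the Büchi automaton for $\varphi_i$, and consider the graph on $S^n\times[m]^n\times B$ whose edges describe one round. The players of $C$ act as $\mu$ prescribes, the others take any available action, the memories are updated by $\mu$, and the automaton reads the current configuration. Then $P(C,i)$ holds exactly when, from a vertex $(t,(0,\dots,0),b_0)$ with $b_0$ initial, one can reach an accepting vertex that lies on a cycle. Vertices have $O(n\log(2m|S|)+|\varphi_i|)$ bits, and edges can be tested in exponential space. All these reachability questions are thus decidable in exponential space. ∎

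**Remark 6.** We allowed arbitrary deviations, as the algorithm of [2] does. The lower bound only uses memoryless realisable ones. The upper bound is also unchanged if deviations must be realisable, under the usual assumption that a player observes which actions are available to him. Indeed, he can replay the actions of a witnessing play by counting steps, with a default action on histories where the scheduled one is unavailable.

**The role of the encoding.** Finally, we show that Theorem 5 needs $n$ in binary unless $\mathrm{NEXPTIME}=\mathrm{EXPSPACE}$, and that (E2) cannot be omitted unless $\mathrm{EXPSPACE}=\mathrm{2EXPTIME}$.

**Proposition 7.**

1. *If $n$ is in unary and the computations in (E1) take exponential time, then Problem 1 is in NEXPTIME.*
2. *If $n$ is in binary and the encoding allows perfect observation in addition to (E3), then Problem 1 is 2EXPTIME-hard, even for $m=1$.*

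*Proof.* For the first item, all graphs in the algorithm above have exponential size. Guess the table and search them explicitly.

For the second, we use LTL synthesis [6, 7]. Given a formula $\psi$ over input and output bits, it is 2EXPTIME-complete to decide whether $\psi$ can be enforced by a controller that sets the outputs of each step from the earlier inputs. If it can, a controller with at most $2^N$ states suffices, where $N=2^{p(|\psi|)}$ for a fixed polynomial $p$.

We may assume that there is a single input bit $y$. To serialise $k$ inputs, add an output $c$ that is required to hold exactly at the multiples of $k$. Then replace input $j\in[k]$ by $\mathsf X^jy$, each original $\mathsf X$ by $\mathsf X^k$, and each $\alpha\mathbin{\mathsf U}\beta$ by $(c\to\alpha)\mathbin{\mathsf U}(c\wedge\beta)$.

Let $\psi$ have one input and $r$ outputs. Take $n=r+N+2$ players, with rotations and perfect observation. A state consists of a bit, which the player sets freely, and a flag, which never changes. Initially all bits are $0$ and only player $0$ is flagged. The formula $\varphi_0$ says that player $0$ is flagged and $\mathsf X\psi$ fails, where the input is his bit and the outputs are the bits of players $1,\dots,r$. Let $L=[n]$ and $W=\emptyset$.

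Unflagged players lose every play. So a profile is an equilibrium where everybody loses exactly when players $1,\dots,n-1$ enforce $\mathsf X\psi$ against player $0$. Such a profile yields a controller.

Conversely, given a controller, let the last $N+1$ players store its current state in their bits, with the zero word meaning "not started". Let players $1,\dots,r$ display the outputs of that state, and let player $0$ play $0$. Each action then depends only on the current configuration read from the flag, and on the player's position relative to the flag. Letting everybody play $0$ in configurations without a unique flag, we obtain a memoryless symmetric profile that enforces $\mathsf X\psi$. ∎
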